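# MONOTONE DENSITY ESTIMATION AT A JUMP: A LOWER BOUND AND EXAMPLES FOR STRONGLY MIXING DATA

Claude

*Autonomous unpublished manuscript*

The Grenander estimator of an increasing density is studied at an interior point where the density jumps from $\lambda>0$ to $\mu$. For stationary strongly mixing data, with no condition on the mixing rate, every limit distribution is shown to give $[\lambda,a]$ mass at least $\exp\{-C\lambda/(a-\lambda)\}$, for each $a>\lambda$. The bound is sharp up to the absolute constant $C$. It implies that $\lambda$ is the only constant to which the estimator can converge, and this convergence does occur. Along subsequences of sample sizes, in contrast, every distribution on $[\lambda,\mu]$ can be a limit. These examples can be made to mix arbitrarily fast. The bound fails for data that are only ergodic.

*Keywords:* Grenander estimator; Discontinuity; Strong mixing; Lower bound; Limit distributions; Simes inequality

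*AMS Subject Classification:* Primary: 62G07, 62E20; Secondary: 60G10, 60G70

## 1 INTRODUCTION

This paper concerns estimation of a monotone density at a jump, from dependent observations. Let $\{t_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence whose marginal distribution function $F$ has an increasing density $f$ on $[0,1]$. With $F_n$ the empirical distribution function of $t_1,\dots,t_n$, put

$$\hat f_n=T(F_n)',\tag{1}$$

where $T$ gives the greatest convex minorant on $[0,1]$ and the derivative is taken from the right. For independent data this is the maximum likelihood estimator of Grenander [9].

Prakasa Rao [15] found the limit distribution of $\hat f_n$ at a point where $f'\neq0$, and Anevski and Hössjer [2] treated such points for dependent data. The inconsistency at the boundary was studied by Woodroofe and Sun [17] and Balabdaoui et al. [3]. The closest earlier result is Theorem 2 of Anevski and Hössjer [1], on an interior jump point $t_0$. It states that for independent data $\hat f_n(t_0)$ converges in distribution to a functional of a Poisson process. The authors remark, without proof, that this extends to weakly dependent data.

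We ask how much of that result survives under mixing alone. The Poisson limit does not, even for $m$-dependent data. This is to be expected from extreme value theory, where rare values may arrive in clusters, cf. Hsing, Hüsler and Leadbetter [11]. We show that the failure goes much further: one rapidly mixing sequence can produce every distribution on $[f(t_0-),f(t_0+)]$ as a subsequential limit.

Our main result is that a universal restriction remains nevertheless. Every limit distribution along the full sequence must charge each neighbourhood of $f(t_0-)$, and we find the least possible mass up to a constant in the exponent. The two sides of the jump are therefore not symmetric. Strongly mixing data can make the estimator consistent for $f(t_0-)$, but never for $f(t_0+)$ or for an intermediate value.

The restriction comes from a result on the statistic

$$R_n=\sup_{s>0}\frac{\#\{i\le n:U_i\le s\}}{ns},\qquad\text{where }P(U_i\le s)\le s.\tag{2}$$

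This statistic also defines the test of Simes [16]. For independent uniform variables $P(R_n>x)=1/x$ when $x\geq1$, by Daniels [5]. Under arbitrary dependence the sharp bound of Hommel [10] has an extra factor $\sum_{i\le n}1/i$, and so becomes trivial as $n\to\infty$. Gontscharuk and Finner [8] showed that convergence of the empirical distribution function does not restore the bound $1/x$. We prove that stationarity and strong mixing give a nontrivial bound for every $x>1$ along a subsequence of sample sizes. We know of no earlier bound of this kind.

Section 2 contains the main results, Theorems 1–3. In Section 3 we derive the bound for (2), which is Theorem 4, and construct the examples. The lemmas are proved in the Appendix.

## 2 MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(t_i:i\le0)$ and $B\in\sigma(t_i:i\ge k)$. Let $\beta(k)\geq\alpha(k)$ be the total variation distance between the joint law of $(t_i)_{i\le0}$ and $(t_i)_{i\ge k}$ and the product of their laws. We use two assumptions.

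**A1** *The density $f$ is increasing on $[0,1]$, and $t_0\in(0,1)$ satisfies*
$$0<\lambda:=f(t_0-)<\mu:=f(t_0+).$$

**A2** *The sequence $\{t_i\}$ is strictly stationary with marginal density $f$, and $\alpha(k)\to0$.*

For any stationary ergodic sequence, $F_n$ and hence $T(F_n)$ converge uniformly to $F$. By convexity,

$$\lambda\le\liminf_{n\to\infty}\hat f_n(t_0)\le\limsup_{n\to\infty}\hat f_n(t_0)\le\mu\qquad\text{a.s.}\tag{3}$$

**THEOREM 1** *There is an absolute constant $C$ such that, under* **A1** *and* **A2**,

$$\limsup_{n\to\infty}P\big(\hat f_n(t_0)\le a\big)\ge\exp\Big(-\frac{C\lambda}{a-\lambda}\Big)\qquad\text{for all }a>\lambda.\tag{4}$$

*If $\hat f_n(t_0)\xrightarrow{\mathcal L}Y$, the same lower bound holds for $P(Y\le a)$. In particular, if $\hat f_n(t_0)$ converges in probability to a constant, that constant is $\lambda$.*

The next theorem limits what can be gained from a fast mixing rate.

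**THEOREM 2** *Assume* **A1**, *and let $\gamma_1,\gamma_2,\dots$ be any positive numbers. For each of the following properties there is a strictly stationary sequence with that property, with marginal density $f$, and with $\beta(k)\le\gamma_k$ for all $k\geq1$.*

(i) *$\hat f_n(t_0)\xrightarrow{\mathcal L}Y=\min(\lambda+\lambda/W,\ \mu)$, with $W$ standard exponential. Thus*
$$P(Y\le a)=\exp\Big(-\frac{\lambda}{a-\lambda}\Big),\qquad\lambda<a<\mu.$$

(ii) *$\hat f_n(t_0)\xrightarrow{P}\lambda$.*

(iii) *Every distribution on $[\lambda,\mu]$ is the limit distribution of $\hat f_n(t_0)$ along some subsequence.*

By (i), the exponent in (4) has the right order, uniformly in $\lambda<a<\mu$. We do not determine the best $C$. It is at least 1, and our proof gives a large value. By (iii), the upper limit in (4) cannot be replaced by a lower limit. Mixing cannot be weakened to ergodicity either.

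**THEOREM 3** *Assume* **A1**. *There is a strictly stationary ergodic sequence with marginal density $f$ for which $\hat f_n(t_0)\xrightarrow{P}\mu$.*

For comparison we evaluate the limit for independent data. By Theorem 2 of [1], for $\lambda<a<\mu$ its distribution function is $P(M^-<M^+)$. Here $M^-=\sup_{s\geq0}(N_1(\lambda s)-as)$ and $M^+=\sup_{s\geq0}(as-N_2(\mu s))$, with $N_1,N_2$ independent unit Poisson processes. The variable $M^+$ is exponential, with the rate $\theta>0$ that solves $a\theta=\mu(1-e^{-\theta})$. The classical Pollaczek–Khinchine formula then gives

$$P(M^-<M^+)=Ee^{-\theta M^-}=\frac{(a-\lambda)\theta}{a\theta-\lambda(1-e^{-\theta})}=\frac{\mu(a-\lambda)}{a(\mu-\lambda)}.\tag{5}$$

So for independent data the mass near $\lambda$ is linear in $a-\lambda$. Mixing data can raise it to one, or make it exponentially small in $1/(a-\lambda)$, but no smaller.

The reason for (4) is the following. The estimate exceeds $\lambda$ only if some interval $[t_0-s,t_0)$ holds too many observations. At a single sample size, dependence can make this almost certain by exploiting many scales $s$ at once. Stationarity, however, gives each scale only a bounded amount of fluctuation, summed over all dyadic sample sizes. There are about as many relevant scales as dyadic sample sizes, so many sample sizes receive only a bounded amount in total.

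## 3 DERIVATION OF THE BOUND AND THE EXAMPLES

For $a>0$ define

$$M_n^-(a)=\sup_{0\le s\le t_0}\big(\#\{i\le n:t_0-s\le t_i<t_0\}-ans\big),$$
$$M_n^+(a)=\sup_{0\le s\le1-t_0}\big(ans-\#\{i\le n:t_0<t_i\le t_0+s\}\big).$$

Almost surely no observation equals $0$, $t_0$ or $1$. The two quantities are then the amounts by which $n(F_n(t)-at)$ falls below its value at $t_0$, to the left and to the right. Locating the minimum of $T(F_n)(t)-at$ gives the usual switch relation

$$M_n^-(a)<M_n^+(a)\ \Rightarrow\ \hat f_n(t_0)\le a,\qquad M_n^-(a)>M_n^+(a)\ \Rightarrow\ \hat f_n(t_0)\ge a.\tag{6}$$

Put $U_i=\lambda(t_0-t_i)$ if $t_i<t_0$, and $U_i=\infty$ otherwise. Then $M_n^-(a)=0$ when $\lambda R_n\le a$, while $M_n^+(a)>0$. Hence

$$\hat f_n(t_0)\le\lambda R_n\qquad\text{a.s.}\tag{7}$$

We first study $R_n$ under a general assumption.

**A3 [Rare small values]** *The sequence $\{U_i\}$ takes values in $(0,\infty]$, is strictly stationary and strongly mixing, and satisfies $P(U_i\le s)\le s$ for all $s>0$.*

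For a block $I$ of consecutive integers let
$$X_I(s)=\frac{\#\{i\in I:U_i\le s\}}{|I|s}.$$
Note that $EX_I(s)\le1$, that $X_I(s)\le1/s$, and that $sX_I(s)$ is increasing. Given integers $q,L\ge1$, we use the grid and norm
$$s_j=2^{-j/q}\quad(-q<j\le5Lq),\qquad\|x\|^2=q^{-1}\sum_jx_j^2,$$
and call $X=(X_I(s_j))_j$ the *profile* of $I$. The first lemma says that, at most block lengths, the profile is concentrated with bounds free of $L$.

**LEMMA 1** *There is an absolute constant $C_1$ with the following property. Assume* **A3**, *let $q\ge1$ and $y\ge2C_1$, and let $L$ be large enough. For at least $3L/4$ of the integers $k\in(L,2L]$ there is a set $G$ such that the profile $X$ of a block of length $4^k$ satisfies, with $c=E(X\mid X\in G)$,*

(a) $P(X\notin G)\le C_1/y$;

(b) *$\max_jX_j<y$ and $\|X-c\|\le y/4$ when $X\in G$;*

(c) $E(\|X-c\|^2\mid X\in G)\le C_1y$.

The second lemma bounds from below the probability that a Poisson sum stays close to or below its mean.

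**LEMMA 2** *Let $\nu$ be a finite measure on $\{x\in\mathbb R^d:0\le x_1\le\dots\le x_d\le1\}$, and let $S$ be the sum of the points of a Poisson process with intensity $\nu$. Then*
$$P(S_j\le ES_j+20\text{ for all }j)\ge\exp\Big(-\int x_d^2\,d\nu\Big).$$

The third lemma lets us treat sparse, strongly mixing vectors as independent, whatever their dimension.

**LEMMA 3** *Fix positive integers $r$ and $B$. Let $J$ be a finite set and $\theta_j\in\{0,\dots,B\}$ for $j\in J$. Let each of the random elements $Z_1,\dots,Z_r$ be either a symbol $\dagger$ or a vector in $\{-B,\dots,B\}^J$ with at most $B$ nonzero coordinates. Suppose that the strong mixing coefficient between $(Z_1,\dots,Z_{i-1})$ and $Z_i$ is at most $\alpha_0$ for each $i$. If the $Z_i$ are replaced by independent elements with the same marginal laws, the probability of*
$$\Big\{\text{no }Z_i\text{ equals }\dagger,\ \text{ and }\sum_iZ_{ij}\le\theta_j\text{ for all }j\Big\}$$
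*changes by at most a quantity that depends only on $r,B,\alpha_0$ and tends to zero with $\alpha_0$.*

Together the lemmas give the general bound.

**THEOREM 4** *There is an absolute constant $C$ such that, under* **A3**,
$$\limsup_{n\to\infty}P(R_n\le1+\epsilon)\ge e^{-C/\epsilon}\qquad\text{for all }\epsilon>0.$$

*Proof* Put $\delta=\epsilon/41$. Choose $\eta\in(0,1)$ so small that, with $b=(1+\eta)^2+40\delta$,

$$(1+\eta)(b+2\eta)+\eta\le1+\epsilon.\tag{8}$$

Choose $q$ with $2^{1/q}\le1+\eta$. Let $r$ be a large integer, put $y=\delta r$, and choose a positive integer $l$ with $2r^24^{-l}\le\eta$. We shall let first $L\to\infty$ and then $r\to\infty$.

For large $L$ there is a $k\in(L+l,2L]$ such that Lemma 1 applies to $k$ with parameters $(q,y)$, and to $k-l$ with parameters $(1,r^2)$. Indeed, at most $L/2$ values of $k$ are excluded. Put $n=r(4^k+4^{k-l})$, and divide $\{1,\dots,n\}$ into $r$ long blocks of length $4^k$, alternating with $r$ short blocks of length $4^{k-l}$.

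Let $X^{(1)},\dots,X^{(r)}$ be the profiles of the long blocks and $\bar X$ their average. Let $G$ and $c$ refer to the long blocks. For large $r$ we have $c_j\le(1-C_1/y)^{-1}\le1+\eta$.

*Step 1: independent blocks.* Suppose for now that the $X^{(i)}$ are independent. They all lie in $G$ with probability at least $(1-C_1/y)^r\ge e^{-2C_1/\delta}$. Condition on this event. The profiles are then i.i.d. with mean $c$, and their coordinate variances satisfy $\sum_j\sigma_j^2\le qC_1y$. Call $j$ *light* if $\sigma_j^2\le q$, and *heavy* otherwise.

By Bennett's inequality [4], a sum of independent centered variables, bounded above by $\delta$ and with total variance $v$, exceeds $x$ with probability at most $(ev/(\delta x))^{x/\delta}$. Therefore

$$P(\bar X_j>c_j+2\delta\text{ for some light }j)\le\sum_{j\text{ light}}\Big(\frac{e\sigma_j^2}{2\delta^2r}\Big)^2\le\frac{e^2q^2C_1}{4\delta^3r}.\tag{9}$$

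There are at most $C_1y$ heavy indices. They are all positive, since $X_j\le1$ for $j\le0$. Choose a residue class modulo $q$ over which $\sum\sigma_j^2\le C_1y$. Cover the heavy indices by at most $C_1y$ groups $\{p,\dots,p+q-1\}$, intersected with the grid, with $p$ in that class. Since $c_p\le2$, summing over these groups gives

$$\sum_pE\big(X^{(1)}_p\big)^2\le5C_1y.\tag{10}$$

Extend the profiles to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $(1+\eta)r$. Then $X^{(1)},\dots,X^{(N)}$ form a Poisson process. Within the group starting at $p$, the numbers $s_jX^{(i)}_j/(ys_p)$ lie in $[0,1]$ and increase with $s_j$, and $s_p/s_j\le2$. Applying Lemma 2 to these numbers shows that
$$\frac1r\sum_{i\le N}X_j^{(i)}\le(1+\eta)c_j+40\delta\le b\qquad\text{throughout the group},$$
with probability at least $\exp\{-2rE(X_p^{(1)})^2/y^2\}$.

These events are decreasing in the Poisson process. By the Harris–FKG inequality [13, Theorem 20.4], square integrable increasing functionals of a Poisson process are nonnegatively correlated. So by (10) the events hold simultaneously with probability at least $e^{-10C_1/\delta}$. If also $N\ge r$, they imply $\bar X_j\le b$ for every heavy $j$.

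Since $P(N<r)\to0$, we may use (9) and remove the conditioning to obtain, for independent profiles,

$$P\big(X^{(i)}\in G\text{ for all }i,\ \max_j\bar X_j\le b\big)\ge e^{-12C_1/\delta}-\zeta_r.\tag{11}$$

Here $\zeta_r\to0$ as $r\to\infty$, and $\zeta_r$ does not depend on $L$ or $k$.

*Step 2: the actual blocks.* Put $Z_i=\dagger$ if $X^{(i)}\notin G$. Otherwise let $Z_{ij}$ be $(X_j^{(i)}-c_j)/\eta$ rounded towards zero. Put $\theta_j=\lfloor r(b+\eta-c_j)/\eta\rfloor\geq0$.

By Lemma 1(b), $|Z_{ij}|\le y/\eta$, and $Z_i$ has at most $qy^2/(16\eta^2)$ nonzero coordinates. Thus Lemma 3 applies with $B$ independent of $L$ and with $\alpha_0=\alpha(4^L)$. The event in that lemma contains the event in (11), and it implies $\max_j\bar X_j\le b+2\eta$. Hence the actual profiles satisfy

$$P\big(\max_j\bar X_j\le b+2\eta\big)\ge e^{-12C_1/\delta}-\zeta_r-o(1),\qquad L\to\infty.\tag{12}$$

*Step 3: the whole sample.* By Lemma 1, outside an event of probability $C_1/r$, every short block $I$ has $X_I(s)\le2r^2$ for $2^{-5L}\le s\le1$. Each such $s$ has a grid point in $[s,(1+\eta)s]$. If the event in (12) also occurs, (8) gives
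$$X_{\{1,\dots,n\}}(s)\le(1+\eta)(b+2\eta)+2r^24^{-l}\le1+\epsilon,\qquad2^{-5L}\le s\le1.$$
For $s>1$ the left side is at most 1. For $s<2^{-5L}$ it vanishes, except on an event of probability at most $n2^{-5L}\le2r2^{-L}$.

Letting $L\to\infty$, so that $n\to\infty$, we find
$$\limsup_{n\to\infty}P(R_n\le1+\epsilon)\ge e^{-12C_1/\delta}-\zeta_r-C_1/r.$$
Letting $r\to\infty$ proves the theorem with $C=492C_1$. □

We next describe the sequences used for Theorem 2. They are variants of the moving minimum processes of extreme value theory, cf. Deheuvels [6].

Take $u_0>0$ with $1-e^{-u_0}<F(t_0)$, and a measurable function $K:(0,u_0]\to\{1,2,\dots\}$. Define $\psi(u)<t_0$ by
$$F(t_0)-F(\psi(u))=1-e^{-u},$$
so that $\lambda(t_0-\psi(u))/u\to1$ as $u\to0$. Consider a Poisson process on $\mathbb Z\times(0,u_0]$ with intensity $du/K(u)$ on each line. We call a point $(i,u)$ a *run* with *mark* $u$, which covers the times $i,\dots,i+K(u)-1$.

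If time $i$ is covered, put $t_i=\psi(u)$, where $u$ is the least mark that covers it. Otherwise draw $t_i$ independently from $f$ conditioned on the complement of $[\psi(u_0),t_0)$. The marks covering a given time form a unit rate Poisson process on $(0,u_0]$. Hence $\{t_i\}$ is stationary with marginal density $f$.

Replacing the runs that start at times $\le0$ by an independent copy yields a version of $(t_i)_{i\ge k}$ independent of $(t_i)_{i\le0}$. It equals the original unless one of the old or new runs reaches time $k$. Therefore

$$\beta(k)\le2\int_0^{u_0}\frac{(K(u)-k)_+}{K(u)}\,du\le2\,\mathrm{Leb}\{u:K(u)>k\}.\tag{13}$$

Say that a side of $t_0$ is *free* if, given which observations fall on that side, those observations are i.i.d. from $f$ conditioned on that side. In the construction above the right side is free.

**LEMMA 4** *Assume* **A1**, *and let $\{t_i\}$ be stationary and ergodic with marginal density $f$. If the right side is free and $0<a<\mu$, then $\limsup_nP(M_n^+(a)>A)\to0$ as $A\to\infty$. If the left side is free and $a>\lambda$, the same holds for $M_n^-(a)$. The convergence in $A$ is uniform over all such sequences.*

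Let $S_n(s)$ be the total length of the runs that start in $\{1,\dots,n\}$ and have mark at most $s$. This process has independent increments, and mean $ns$ for $s\le u_0$. Put
$$\tilde R_n=\sup_{s>0}\frac{S_n(s)}{ns}.$$

**LEMMA 5** *In the construction above, suppose that $n\to\infty$ along a sequence for which*

$$n\int_0^{A/n}\frac{du}{K(u)}\to0\qquad\text{for every }A>0.\tag{14}$$

*Then $\hat f_n(t_0)-\min(\lambda\tilde R_n,\mu)\xrightarrow{P}0$ along that sequence.*

Condition (14) holds along all integers if $K(u)\to\infty$ as $u\to0$. We can now prove the main results.

*Proof (Theorem 1)* Since $f\le\lambda$ to the left of $t_0$, the variables $U_i$ defined before (7) satisfy **A3**. Apply (7) and Theorem 4 with $\epsilon=(a-\lambda)/\lambda$. The bound for $Y$ follows from the portmanteau theorem, and the last assertion then follows from (3). □

*Proof (Theorem 2(i))* Call $d=-\log u$ the *depth* of the mark $u$, and take $u_0=e^{-d_0}$. Let $g:[d_0,\infty)\to[4,\infty)$ be increasing, concave and unbounded, with $g(d_0)=4$ and $g'\to0$. Define recursively
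$$\ell_k=\sqrt{g(d_k)},\qquad d_{k+1}=d_k+\ell_k.$$
On the $k$th *tooth* $[d_k,d_{k+1})$ put
$$\tau(d)=d_k+2\ell_k^2-\ell_k(d-d_k),\qquad K(e^{-d})=\big\lceil e^{\tau(d)-d}\big\rceil.$$
Since $\ell_k^2-\ell_k\le\tau(d)-d\le2g(d)$, we have $K(u)\to\infty$ as $u\to0$. By (13), $\beta(k)\le\gamma_k$ for all $k$ if $d_0$ is large enough and $g$ grows slowly enough. By Lemma 5 it remains to show that $\tilde R_n\xrightarrow{\mathcal L}1+1/W$.

*The highest run.* The image of Lebesgue measure under $\tau$ has density
$$w(v)=\sum_k\ell_k^{-1}1\{d_k+g(d_k)<v\le d_k+2g(d_k)\}.$$
For large $v$ the contributing $d_k$ are those in $[d',d'')$, where $d'+2g(d')=v=d''+g(d'')$. Since $d''-d'\le2g(d')$ and $g'\to0$, we have $g\sim g(d')$ on this interval as $v\to\infty$. Its length is thus asymptotic to $g(d')$, and the spacings of the $d_k$ in it are asymptotic to $\sqrt{g(d')}$. Hence $w(v)\to1$, and $w$ is bounded.

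Call $h(d)=K(u)/(nu)$ the *height* of a run of depth $d$. The depths of the runs starting in $\{1,\dots,n\}$ form a Poisson process with intensity function $1/h(d)$. The ratio of $h(d)$ to $e^{\tau(d)}/n$ lies in $[1,2]$ and tends to 1 as $d\to\infty$. For fixed $x>0$, the depths with $h(d)>x$ tend to infinity with $n$. So the expected number of runs higher than $x$ tends to $\int_x^\infty z^{-2}dz=1/x$, and the greatest height $H_n$ satisfies $H_n\xrightarrow{\mathcal L}1/W$. We shall prove

$$\tilde R_n-1-H_n\xrightarrow{P}0.\tag{15}$$

Fix $\epsilon,\eta\in(0,1)$ and $D>1$. Call a run *small* if its height is at most $\eta$, and *large* otherwise. Outside an event of probability $O(\eta)+o(1)$ we have $\eta<H_n\le1/\eta$.

*Positions of the large runs.* The set $\Lambda_n=\{d:\eta<h(d)\le1/\eta\}$ is mapped by $\tau$ into an interval of length $\log(2/\eta^2)$. So it has bounded measure, and it meets tooth $k$ in measure $O(1/\ell_k)$. The teeth it meets have lengths tending to infinity with $n$, and the intensity on it is at most $1/\eta$. Consequently the expected number of pairs of runs in $\Lambda_n$ whose depths differ by at most $D$ tends to zero.

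The last $D$ units of tooth $k$ are mapped onto $(v_k,v_k+D\ell_k]$, where $v_k=d_k+\ell_k^2$. Since $v_{k+1}-v_k\ge\ell_k$ and $\ell_k$ increases, no point lies in more than $D+1$ of these intervals. The part of $\Lambda_n$ within the last $D$ units of a tooth therefore has measure tending to zero. With probability tending to one it contains no run.

*Upper bound.* When their depths are more than $D$ apart, the large runs contribute at most $H_n/(1-e^{-D})$ to $S_n(s)/(ns)$, for every $s$. The contribution of the small runs has mean at most 1 and variance

$$\int_{\{x\,:\,e^{-x}\le s,\ h(x)\le\eta\}}h(x)\,\frac{e^{-2x}}{s^2}\,dx\le\eta.\tag{16}$$

The sum of these variances over $s\in(1+\epsilon)^{\mathbb Z}$ is at most
$$C_\epsilon\int_{\{h\le\eta\}}h(x)\,dx\le2C_\epsilon\eta\sup w,$$
where $C_\epsilon$ depends only on $\epsilon$. By Chebyshev's inequality and monotonicity between grid points,
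$$\tilde R_n\le(1+\epsilon)^2+H_n/(1-e^{-D})$$
outside an event of probability $O_\epsilon(\eta)+o(1)$.

*Lower bound.* Condition on the large runs, which are independent of the small ones. Let $d^*$ be the depth of the highest run. We may assume that $d^*\in\Lambda_n$ and that $[d^*,d^*+D]$ lies in one tooth, say the $k$th. On $[d^*+\epsilon,d^*+D]$ we then have $h\le2e^{-\epsilon\ell_k}/\eta\le\eta$ for large $n$.

At $s=e^{-d^*}$ the contribution of the small runs thus has mean at least $e^{-\epsilon}-e^{-D}$, and variance at most $\eta$ by (16). So
$$\tilde R_n\ge H_n+e^{-\epsilon}-e^{-D}-\epsilon$$
outside an event of probability $O_\epsilon(\eta)+o(1)$. Letting $n\to\infty$, then $\eta\to0$, and finally $\epsilon\to0$ and $D\to\infty$ proves (15). □

*Proof (Theorem 2(ii))* Use the same construction to the right of $t_0$, with $F(\psi(u))-F(t_0)=1-e^{-u}$ and $u_0$ small. Let $K(u)\to\infty$ as $u\to0$, so slowly that (13) gives $\beta(k)\le\gamma_k$. The probability that $(t_0,\psi(A/n)]$ contains one of $t_1,\dots,t_n$ is at most

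$$n\int_0^{A/n}\frac{du}{K(u)}+\frac An,\tag{17}$$

where the second term accounts for runs that cover time 0. This tends to zero, and $n(\psi(A/n)-t_0)\to A/\mu$. Hence $M_n^+(a)\xrightarrow{P}\infty$. The left side is free, so Lemma 4 and (6) give $P(\hat f_n(t_0)\le a)\to1$ for all $a>\lambda$. Now use (3). □

If we take $K\equiv m+1$ in the last proof, the sequence is $m$-dependent and (17) tends to $A/(m+1)$. Fix $a\in(\lambda,\mu)$. By the uniformity in Lemma 4, $\liminf_nP(\hat f_n(t_0)\le a)$ exceeds the value (5) for large $m$. Thus the extension suggested in [1] needs a condition against clustering, even for $\phi$-mixing data.

*Proof (Theorem 2(iii))* As in Doeblin's construction of a universal law [7], we assign different targets to widely separated scales. For $\kappa:(0,\infty)\to\{1,2,\dots\}$, let $S^\kappa$ be the process with independent increments that jumps by $\kappa(z)$ at rate $dz/\kappa(z)$. Put $R^\kappa=\sup_zS^\kappa(z)/z$. On $(0,nu_0]$, the process $S_n(z/n)$ is of this form with $\kappa(z)=K(z/n)$.

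*One target.* Let $Q$ be a law on $[0,\infty)$ and let $\epsilon>0$. We claim that there is a bounded $\kappa$, equal to 1 outside a compact subset of $(0,\infty)$, such that $\int_0^{1/\epsilon}dz/\kappa(z)\le\epsilon$ and the law of $R^\kappa-1$ is within Lévy distance $\epsilon$ of $Q$.

We may assume that $Q$ has finite support and $Q\{0\}>0$. Then $Q[0,x]=\exp(-\sum_{h>x}c_h)$ for $x\geq0$, where $h$ runs over the positive atoms and $c_h>0$. For small $\delta>0$, form a list $h_1,\dots,h_M$ in which each positive atom $h$ appears $\lfloor hc_h/\delta\rfloor$ times. For a large integer $Z$ put
$$\kappa=Z\ \text{ on }[1/Z,\sqrt Z],\qquad\kappa=\lceil h_iZ^i\rceil\ \text{ on }I_i=((1-\delta)Z^i,Z^i],\quad i\le M,$$
and $\kappa=1$ elsewhere.

The numbers of jumps in the $I_i$ are independent Poisson variables, with means tending to $\delta/h_i$ as $Z\to\infty$. Let $H$ be the largest $h_i$ for which $I_i$ contains a jump, with $H=0$ if there is none. The law of $H$ tends to $Q$ as first $Z\to\infty$ and then $\delta\to0$. The probability that some $I_i$ contains two jumps is $O(M\delta^2)=O(\delta)$.

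As $Z\to\infty$, with probability tending to one there is no jump in $(0,\sqrt Z]$. By the law of large numbers, the unit jumps sum to at most $(1+o_P(1))z$ uniformly in $z\ge\sqrt Z$, and to $(1-\delta+o_P(1))Z^i$ at $z=Z^i$. Also $S^\kappa(z)/z\to1$ as $z\to\infty$. Outside an event of probability $O(\delta)+o(1)$ we therefore have
$$1-\delta+H-o_P(1)\le R^\kappa\le1+\frac H{1-\delta}+o_P(1).$$
This proves the claim.

*All targets.* Let $Q_1,Q_2,\dots$ visit each member of a countable dense set of laws infinitely often. Take $\kappa_l$ from the claim for $Q_l$ and $\epsilon=1/l$, with $\kappa_l=1$ outside $[a_l,b_l]$. Let $B_l=\max_{j\le l}\sup\kappa_j$. Put $K(u)=\kappa_l(n_lu)$ on $[a_l/n_l,b_l/n_l]$, and $K=1$ elsewhere. Choose $n_l$ increasing so fast that these intervals are disjoint subsets of $(0,u_0]$ and
$$\frac{2b_l}{n_l}\le2^{-l}\min_{k\le B_l}\gamma_k,\qquad z_l^-:=\frac{b_{l+1}n_l}{n_{l+1}}\to0,\qquad z_l^+:=\frac{a_{l-1}n_l}{n_{l-1}}\ge lB_l.$$
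Then (13) gives $\beta(k)\le\gamma_k$. Moreover $K(z/n_l)=\kappa_l(z)$ on $(z_l^-,z_l^+)$, so (14) holds along $n_l$.

Couple $S_{n_l}(\cdot/n_l)$ and $S^{\kappa_l}$ to have the same jumps on $(z_l^-,z_l^+)$. With probability tending to one, neither jumps in $(0,z_l^-]$. For both processes the increment over $(z_l^-,z]$ has mean $z-z_l^-$ and variance at most $B_lz$, where $z\le n_lu_0$ for the first. By Kolmogorov's inequality on dyadic intervals, both processes divided by $z$ tend to 1 in probability, uniformly over such $z\ge z_l^+$.

Thus $\tilde R_{n_l}-R^{\kappa_l}\xrightarrow{P}0$. By Lemma 5, the subsequential limit laws of $\hat f_n(t_0)$ are dense among the laws on $[\lambda,\mu]$. They also form a closed set, which ends the proof. □

*Proof (Theorem 3)* Put $\rho=\lambda/(12\mu)$, and for all large $j$ let
$$B_j=\{t<t_0:\rho^{j+1}<F(t_0)-F(t)\le\rho^j\}.$$
Let $\{\omega_j(i)\}_{i\in\mathbb Z}$ be stationary Markov chains, independent for different $j$. At each step the $j$th chain is redrawn from $f$ conditioned on $B_j$ with probability $\rho^{3j}$, and otherwise keeps its value. Independently, let $t_i'$ be i.i.d. with density $f$. Put $t_i=\omega_j(i)$ if $t_i'\in B_j$, and $t_i=t_i'$ if $t_i'$ lies in no $B_j$.

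The marginal density is $f$, and the right side is free. Each of the independent ingredients is mixing in the sense of ergodic theory. Hence so is their product, and $\{t_i\}$ is ergodic.

Consider the indices $j$ with $n^{-1/2}\le\rho^j\le n^{-2/5}$, whose number tends to infinity. With probability $1-O(n^{-1/5})$, none of their chains is redrawn during $1,\dots,n$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$ each of these $B_j$ receives at least $n\rho^j/2$ observations.

The events $F(t_0)-F(\omega_j(1))\le2\rho^{j+1}$ are independent, each with probability $\rho/(1-\rho)$. So with probability tending to one, at least one of them occurs. For that $j$ we have $t_0-\omega_j(1)\le3\rho^{j+1}/\lambda$ when $n$ is large. Hence, for $a<\mu$,
$$M_n^-(a)\ge n\rho^j\Big(\frac12-\frac{3\mu\rho}\lambda\Big)\ge\frac{\sqrt n}4.$$
The theorem follows from Lemma 4, (6) and (3). □

## 4 APPENDIX

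*Proof (Lemma 1)* Let $\varphi(x)=x^2$ for $0\le x\le y$ and $\varphi(x)=2yx-y^2$ for $x>y$. Then $0\le\varphi(x)\le2yx$, and checking cases gives
$$\varphi(x)-\varphi(z)-\varphi'(z)(x-z)\ge(x\wedge y-z\wedge y)^2.$$
Taking for $z$ the mean $\bar x$ of $x_1,\dots,x_4$ yields

$$\frac14\sum_{i=1}^4\varphi(x_i)-\varphi(\bar x)\ge\frac18(x_1\wedge y-x_3\wedge y)^2.\tag{18}$$

Put $\Phi_k=q^{-1}\sum_jE\varphi(X_I(s_j))$ for $|I|=4^k$. The grid has at most $6Lq$ points, so $0\le\Phi_k\le12Ly$.

Split a block of length $4^{k+1}$ into four equal parts. Let $V$ and $V'$ be the profiles of the first and third parts, with every coordinate truncated at $y$. By (18) and stationarity,
$$E\|V-V'\|^2\le8(\Phi_k-\Phi_{k+1}).$$
The sum over $L<k\le2L$ is at most $96Ly$. So $E\|V-V'\|^2\le384y$ for at least $3L/4$ of these $k$. Fix such a $k$.

Let $V^*$ be an independent copy of $V$, and put $h=y/8$. Real variables bounded by 1 have covariance at most four times their strong mixing coefficient in absolute value [12, Theorem 17.2.1]. Hence the characteristic functions of $V-V'$ and $V-V^*$ differ by at most $16\alpha(4^L)$. The function $\exp(-\|x\|^2/h^2)$ is the characteristic function of a Gaussian law. Integrating with respect to that law gives
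$$E\big(1-e^{-\|V-V^*\|^2/h^2}\big)\le384y/h^2+16\alpha(4^L).$$
Since $1-e^{-x}\ge(x\wedge1)/2$, it follows that $E(\|V-V^*\|^2\wedge h^2)\le800y$ for large $L$. By Fubini's theorem there is a fixed vector $v$ with
$$E(\|V-v\|^2\wedge h^2)\le800y.$$

Let $G$ be the set of profiles whose truncation satisfies $\|V-v\|\le h$. Then (a) holds with $C_1=51200$, and $P(X\in G)\ge1/2$. Put $c=E(V\mid X\in G)$. We have $c_j\le2$ and $\|c-v\|\le h$, so $\|V-c\|\le y/4$ on $G$. Since the mean minimizes the expected squared distance, $E(\|V-c\|^2\mid X\in G)\le1600y$.

Finally, suppose that $X_j\ge y$ for some $j$. Then $s_j\le1/y$, so $j-q+1,\dots,j$ are grid indices, and $V\ge y/2$ at each of them. This gives $\|V-c\|\ge y/2-2>y/4$, which is impossible on $G$. Thus $\max_jX_j<y$ and $V=X$ on $G$, and (b) and (c) follow. □

*Proof (Lemma 2)* Put $v_j=\int x_j^2d\nu$, which increases with $j$, and call the event in the lemma $A$. Let $Q$ be the law of the Poisson process with intensity $(1-x_d/2)\nu(dx)$. Then
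$$E_QS_j\le ES_j-v_j/2,\qquad\mathrm{Var}_QS_j\le v_j.$$

The increments $S_j-S_{j-1}$, with $S_0=0$, are increasing functionals of the process. They are therefore associated, by the Harris–FKG inequality. For partial sums $T_j$ of centered, square integrable, associated variables, Newman and Wright [14, Theorem 2] proved $E(\max_{j\le J}T_j)^2\le ET_J^2$. Consequently
$$Q\Big(\max_{j\le J}(S_j-E_QS_j)>z\Big)\le v_J/z^2,\qquad z>0.$$

On $A^c$ we have $S_j-E_QS_j>20+v_j/2$ for some $j$. This gives $Q(A^c)\le v_d/400$. Treating separately the indices with $v_j\le40$ and those with $20\cdot2^l<v_j\le20\cdot2^{l+1}$, $l\ge1$, it also gives
$$Q(A^c)\le\frac{40}{400}+\sum_{l\ge1}\frac{40\cdot2^l}{100\cdot4^l}=\frac12.$$
As $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $Q(A)\ge e^{-v_d/200}$. The likelihood ratio satisfies $E(dQ/dP)^2=\exp\int(x_d/2)^2d\nu=e^{v_d/4}$. By the Cauchy–Schwarz inequality,
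$$P(A)\ge Q(A)^2e^{-v_d/4}\ge e^{-v_d}.\qquad\square$$

*Proof (Lemma 3)* Give the indices $j\in J$ independent colours $\chi(j)$, uniform on $\{1,\dots,D\}$ and independent of the $Z_i$. Summarize $Z_i$ by $\dagger$ if $Z_i=\dagger$, and otherwise by the set of triples $(\chi(j),\theta_j,Z_{ij})$ over its nonzero coordinates. The number $M$ of possible summaries depends only on $B$ and $D$.

At most $rB$ coordinates are nonzero in some $Z_i$. The remaining coordinates satisfy their constraints, since $\theta_j\ge0$. If the former receive distinct colours, the indicator of the event is a fixed function of the $r$ summaries. Under either joint law, the colours fail to be distinct with probability at most $(rB)^2/D$.

For a fixed colouring, the probability of any given $r$-tuple of summaries differs between the two laws by at most $r\alpha_0$. The two probabilities in the lemma therefore differ by at most
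$$2(rB)^2/D+rM^r\alpha_0.$$
Let first $\alpha_0\to0$ and then $D\to\infty$. □

*Proof (Lemma 4)* Suppose that the right side is free, and take $a<a'<\mu$. Condition on which observations exceed $t_0$. By the ergodic theorem, with probability tending to one the count in $(t_0,t_0+k/n]$ is conditionally binomial with mean at least $a'k$, for all $k\le n(1-t_0)$.

If $M_n^+(a)>A\ge a$, this count is less than $ak$ for some integer $k\ge A/a-1$. By Chernoff's bound the conditional probability of this is at most
$$\sum_{k\ge A/a-1}\exp\Big(-\frac{(a'-a)^2k}{2a'}\Big).$$

Suppose instead that the left side is free, and take $\lambda<a'<a$. In the same way, with probability tending to one the count in $[t_0-k/n,t_0)$ is conditionally binomial with mean at most $a'k$, for all $k\geq1$. If $M_n^-(a)>A$, this count exceeds $a(k-1)+A$ for some $k\ge1$. Choose $\theta>0$ with $a'(e^\theta-1)<a\theta$. The conditional probability is at most
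$$e^{\theta(a-A)}\sum_{k\ge1}\exp\big\{k\big(a'(e^\theta-1)-a\theta\big)\big\}.$$
Both bounds tend to zero as $A\to\infty$, and neither depends on the sequence. □

*Proof (Lemma 5)* We first show that $R_n/\tilde R_n\xrightarrow{P}1$. Let $c_i(s)$ be the number of runs with mark at most $s\leq u_0$ that cover time $i$. It is Poisson with mean $s$.

Fix a small $s_0$. Outside an event of probability at most $2s_0$, no run with mark at most $s_0$ covers time $0$ or time $n+1$. Then, for $s\le s_0$,
$$S_n(s)-\#\{i\le n:\psi(s)\le t_i<t_0\}=\sum_{i=1}^n(c_i(s)-1)_+=:D_n(s).$$
The process $D_n$ is increasing, and $ED_n(s)\le ns^2/2$. Summing over dyadic intervals gives
$$E\sup_{s\le s_0}\frac{D_n(s)}{ns}\le2s_0.$$

On any range of $s$ bounded away from zero, the ergodic theorem and monotonicity show that the ratios defining $R_n$ and $\tilde R_n$ converge uniformly to their means, which are at most 1. Also $S_n(s_0)/(ns_0)\to1$. Since $\lambda(t_0-\psi(s))/s\to1$ as $s\to0$, the assertion follows on letting first $n\to\infty$ and then $s_0\to0$.

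The probability that $[\psi(A/n),t_0)$ contains one of $t_1,\dots,t_n$ is at most the expression (17). So (14) implies $n\min_{i\le n}U_i\xrightarrow{P}\infty$. Let $0<a<a'$ with $a<\mu$. On the event $\lambda R_n>a'$,
$$M_n^-(a)\ge\frac{a'-a}{\lambda}\,n\min_{i\le n}U_i.$$
The right side of $t_0$ is free, so Lemma 4 and (6) give
$$P\big(\lambda R_n>a',\ \hat f_n(t_0)<a\big)\to0.$$
Applying this on a fine finite grid of levels yields $\hat f_n(t_0)\ge\min(\lambda R_n,\mu)-o_P(1)$. The reverse inequality follows from (3) and (7). Finally, $R_n$ may be replaced by $\tilde R_n$, since their ratio tends to 1 in probability. □
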